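# SOFT BARRIERS CAN KEEP THE ITERATES OF HAN'S METHOD FROM CONVERGING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han's method finds a least squares solution of a system of linear inequalities in finitely many iterations. Yang revised it by placing weights, called a soft barrier, on the satisfied constraints, and proved that the gradients tend to zero. We show that this conclusion cannot be improved to convergence of the iterates. Suppose that the squared weight of a constraint is a function of its slack, positive and Lipschitz on some open interval. Then there are a feasible system in three variables and a starting point for which the iterates have two accumulation points. For each constant positive weight there is a system on which this happens from an open set of starting points. There is also one, in four variables, on which the iterates go to infinity exponentially fast from an open set. As a special case, steepest descent with exact line search fails to converge, from an open set, on an explicit convex piecewise quadratic function.

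**Key words:** Linear inequalities, Least squares solution, Han's method, Soft barrier, Exact line search, Nonconvergence.

## 1. INTRODUCTION

Consider the linear inequalities

$$Ax\le b, \tag{1.1}$$

with $m$ constraints and $n$ variables. A least squares solution of (1.1) is a minimizer of the convex piecewise quadratic function

$$f(x)=\tfrac12\|(Ax-b)_+\|^2 .$$

Han's method [4] solves the violated constraints as equations in the least squares sense, and then minimizes $f$ along the resulting direction. It terminates finitely, and so does its variant by Bramley and Winnicka [2].

Han's direction takes no account of the strictly satisfied constraints. Yang [10, Algorithm 4] therefore gives each of them a weight that discourages a change in its slack, and recommends larger weights for nearer constraints. The introduction of [10] attributes finite convergence to the methods proposed there. What is proved for the revised method is that $\nabla f(x^k)\to0$ [10, Theorem 10.5]. This leaves open whether the method terminates, whether its iterates converge, and even whether they stay bounded.

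Earlier work points in both directions. Gradient descent with Armijo steps has convergent iterates on differentiable convex functions that attain their minimum (Kiwiel and Murty [6]). Moreover, $f$ satisfies an error bound, which gives linear convergence of the iterates for a wide class of descent methods (Luo and Tseng [7]). These results need a control on the step length that exact line search does not supply. On the other hand, Gonzaga [3] gave a differentiable convex function on which steepest descent with exact line search has several accumulation points. Bolte and Pauwels [1] gave $C^k$ examples in the plane, for a specially chosen starting point, by interpolating an infinite sequence of nested convex sets. That freedom is not available here, since $f$ is fixed by finitely many inequalities. In addition, the metric of Yang's method changes with the iterate.

We answer all three questions in the negative.

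(i) Let the squared weight be any function of the slack that is positive and Lipschitz on some open interval. Then the iterates can have two accumulation points on a feasible system in three variables (Theorem 3.3). Among locally Lipschitz weight functions, only the zero function, which gives Han's method, always produces convergent iterates (Corollary 3.4).

(ii) For every constant weight $w>0$, however small, there is a feasible system of 8 inequalities in 3 variables on which convergence fails from an open set of starting points. There is also a feasible system of 9 inequalities in 4 variables on which $\|x^k\|$ grows exponentially from an open set (Theorem 4.3).

(iii) Steepest descent with exact line search fails to converge, from an open set, on a sum of five squared positive parts of affine functions of three variables (Corollary 4.4).

In all these examples $f(x^k)\to0$ geometrically, and every direction and step is uniquely determined. We do not treat weight rules that use information other than the constraint's own slack.

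Section 2 states the method. Part I (Section 3) treats general soft barriers, and Part II (Section 4) treats constant weights. Section 5 gives a geometric interpretation, and Section 6 records the convergence statements that remain true. One proof is placed in the Appendix.

## 2. THE METHOD AND NOTATIONS

**Notations**

- $A_i$ is the $i$-th row of $A$.
- $I(x)=\{i: A_ix\ge b_i\}$, and $J(x)$ is its complement.
- A *barrier function* is a map $\varphi:(0,\infty)\to[0,\infty)$.
- $W=\operatorname{diag}(w_j)_{j\in J}$, where $w_j^2=\varphi(b_j-A_jx)$. *Constant weight* $w$ means $\varphi\equiv w^2$.
- $H(x)=A_I^TA_I+A_J^TW^2A_J$.
- In the examples $x=(t,v)$ with $v=(v_1,v_2)$, and $Sv=(v_1,-v_2)$. Subscripts $t$ and $v$ denote the corresponding parts of a vector.

**Algorithm R (Revised Han's Method [10])**

*Step 1:* If $\nabla f(x^k)=0$, stop.

*Step 2:* Solve $H(x^k)d^k=-\nabla f(x^k)$.

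*Step 3:* Let $\lambda_k\ge 0$ minimize $f(x^k+\lambda d^k)$. Put $x^{k+1}=x^k+\lambda_kd^k$ and return to Step 1.

Step 2 is the normal equation of the system (9.1), (9.2) of [10]. Ties are resolved by taking the shortest $d^k$ and the smallest $\lambda_k$; none occur along the nonconvergent sequences below. For $\varphi\equiv0$ this is Han's method, which stops after finitely many iterations for all $A$, $b$ and $x^0$ [4]. Yang starts at the origin, and any other starting point reduces to that case by a translation.

We will use two elementary lemmas.

**LEMMA 2.1.** *Suppose that $\nabla f(y)^Td=0$, and that $A_iy>b_i$ and $A_id\ne0$ for some $i$. Then $y$ is the unique minimizer of $f$ on the line $y+\mathbb Rd$.*

PROOF: On this line $f$ is convex, stationary at $y$, and strictly convex near $y$. Q.E.D.

**LEMMA 2.2.** *Let $E_1,E_2,\dots$ be continuous real functions on a product $\prod_i[\alpha_i,\beta_i]$, each depending on finitely many coordinates. Suppose that each $E_i$ is positive on one of the faces $z_i=\alpha_i$, $z_i=\beta_i$ and negative on the other. Then the $E_i$ have a common zero.*

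PROOF: For a finite product this is the Poincaré–Miranda theorem [9]. Fix all coordinates after the $K$-th and solve $E_1=\dots=E_K=0$. As $K\to\infty$, a subsequence of these solutions converges in every coordinate, and its limit is a common zero. Q.E.D.

# PART I. GENERAL SOFT BARRIERS

## 3. THE FIRST EXAMPLE (A Tetrahedron)

### 3.1. The System

Assume that $\varphi$ is positive and Lipschitz in a neighborhood of some $h>0$. Let $\varepsilon>0$ be small. In this section the constants in $O(\cdot)$ depend only on $\varphi$ and $h$.

For $x=(t,v_1,v_2)\in\mathbb R^3$, take the four inequalities

$$\begin{aligned}
&(3v_1+8v_2)/5\le0, && r_R(x):=t-h/2-3v_1+4v_2\le0,\\
&(4v_1-6v_2)/5\le0, && r_L(x):=-t-h/2-3v_1-4v_2\le0 .
\end{aligned}\tag{3.1}$$

They define a tetrahedron, one edge of which joins $z_R=(h/2,0,0)$ to $z_L=(-h/2,0,0)$. We call $r_R$ and $r_L$ the right and left *walls*. Add $N=\lceil\varepsilon^{-3}\rceil$ copies of each of the redundant inequalities

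$$\varepsilon t\le h,\qquad \varepsilon v_1\le h,\qquad \varepsilon v_2\le h. \tag{3.2}$$

Let $\Omega_R$ consist of the points in a small fixed open ball about $z_R$ that satisfy $|v_2|<3v_1/8$ and $r_R>0$. Let $\Omega_L$ be its image under the reflection $(t,v)\mapsto(-t,Sv)$, which exchanges the walls.

On $\Omega_R$ the violated constraints are the two in the first column of (3.1) and the right wall. Hence $f=\frac12(v_1^2+4v_2^2+r_R^2)$ there, with

$$\nabla f=(r_R,\;v_1-3r_R,\;4v_2+4r_R),\qquad
\nabla^2f=B=\begin{pmatrix}1&-3&4\\-3&10&-12\\4&-12&20\end{pmatrix}. \tag{3.3}$$

The reflected formulas hold on $\Omega_L$.

On either region, every satisfied constraint has slack close to $h$. The rows (3.1) therefore contribute to $H(x)$ a matrix whose norm and Lipschitz constant are $O(1)$. The rows (3.2) contribute $N\varepsilon^2\operatorname{diag}\varphi(h-\varepsilon x_i)$, and $N\varepsilon^2\ge1/\varepsilon$. So the symmetric matrix $M(x)=N\varepsilon^2\varphi(h)H(x)^{-1}$ satisfies

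$$M(x)=\mathrm{Id}+O(\varepsilon),\qquad \|M(x)-M(y)\|=O(\varepsilon\|x-y\|) \tag{3.4}$$

for $x,y$ in the same region. The search direction is a positive multiple of $-M(x)\nabla f(x)$.

### 3.2. Nonconvergence Results

We treat the whole sequence of iterates as the unknown. For $k\ge0$ introduce parameters

$$\xi_k\in[1,\tfrac{19}5],\qquad \rho_k\in[\tfrac12,\tfrac{11}{20}],\qquad \eta_k\in[-\sqrt\varepsilon,\sqrt\varepsilon], \tag{3.5}$$

and put $\delta_0=\varepsilon$, $\delta_{k+1}=\rho_k\delta_k$. For even $k$, define $P_k\in\Omega_R$ by

$$v=\delta_k(6,\,1+\eta_k),\qquad r_R=\delta_k^2\xi_k/h .$$

For odd $k$, let $P_k\in\Omega_L$ be the reflection of the point so defined. Let $Y_k$ be the result of one iteration of Algorithm R from $P_k$. We will choose the parameters so that one iteration from $Y_k$ gives $P_{k+1}$.

The formulas below are written for even $k$. For odd $k$ they are read in reflected coordinates, in which (3.3) and (3.4) hold as well. All estimates are uniform in $k$ and in the parameters.

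**LEMMA 3.1.** *The point $Y_k$ lies in $\Omega_R$ and depends continuously on the parameters. Moreover $\|Y_k-P_k\|=O(\delta_k)$, and*

$$\begin{aligned}
v(Y_k)&=\delta_k[(3,-1)+O(\sqrt\varepsilon)],\\
\nabla f(Y_k)&=\delta_k[(1-8\eta_k,\;24\eta_k,\;-36\eta_k)+O(\varepsilon)].
\end{aligned}$$

PROOF: Omit the index $k$. Let $g=\nabla f(P)$ and $g_0=(0,6,4+4\eta)$. By (3.3) and (3.4), both $g$ and $M(P)g$ equal $\delta[g_0+O(\varepsilon)]$. Also

$$Bg_0=(-2+16\eta,\;12-48\eta,\;8+80\eta).$$

Since $\eta^2\le\varepsilon$, the quadratic $\frac12(v_1^2+4v_2^2+r_R^2)$ is minimized on the line $P-\lambda M(P)g$ at

$$\lambda=\frac{52+32\eta+O(\varepsilon)}{104+64\eta+O(\varepsilon)}=\frac12+O(\varepsilon).$$

At that point $v$ has the stated value, and so does the gradient $g-\lambda BM(P)g$ of the quadratic. The first component of this gradient is $r_R$, which is therefore positive. So the point lies in $\Omega_R$, where $f$ equals the quadratic. By Lemma 2.1 it is $Y$. Continuity follows from the formula for the minimizer of a quadratic on a line. Q.E.D.

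Define

$$e=P_{k+1}-Y_k,\qquad p=M(Y_k)\nabla f(Y_k),\qquad Z=e-\frac{e_t}{p_t}\,p,$$

and

$$E_k^1=\frac{\nabla f(P_k)^TZ}{\delta_k^2},\qquad
E_k^2=\frac{\nabla f(P_{k+1})^Te}{\delta_{k+1}^2},\qquad
E_k^3=Z_{v_2}.$$

**LEMMA 3.2.** *These are continuous functions of finitely many parameters, and*

$$\begin{aligned}
E_k^1&=32\rho_k-14-\xi_k+O(\sqrt\varepsilon),\\
E_k^2&=\xi_{k+1}+40-22/\rho_k+O(\sqrt\varepsilon),\\
E_k^3&=-36h\eta_k+O(\varepsilon).
\end{aligned}$$

*If all three vanish, then one iteration from $Y_k$ gives $P_{k+1}$.*

PROOF: Write $\delta=\delta_k$. By Lemma 3.1 and (3.4),

$$e_t=-h+O(\delta),\qquad e_v=\delta[\rho_k(6,-1)-(3,-1)+O(\sqrt\varepsilon)],$$

$$p=\delta[(1-8\eta_k,\,24\eta_k,\,-36\eta_k)+O(\varepsilon)].$$

Thus $p_t>0$, the three functions are continuous, and the formula for $E_k^3$ follows.

The gradient at $P_{k+1}$ has $t$-part $-\delta_{k+1}^2\xi_{k+1}/h$ and $v$-part $\delta_{k+1}[(6,-4)+O(\sqrt\varepsilon)]$. Its product with $e$ gives the formula for $E_k^2$.

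The gradient at $P_k$ has $t$-part $\delta^2\xi_k/h$ and $v$-part $\delta[(6,4)+O(\sqrt\varepsilon)]$. Hence

$$\nabla f(P_k)^Te=\delta^2[-\xi_k+32\rho_k-14+O(\sqrt\varepsilon)].$$

The exact line search from $P_k$ gives $\nabla f(P_k)^TM(P_k)\nabla f(Y_k)=0$. Therefore, by (3.4),

$$\nabla f(P_k)^Tp=\nabla f(P_k)^T[M(Y_k)-M(P_k)]\nabla f(Y_k)=O(\varepsilon\delta^3).$$

Since $e_t/p_t=O(1/\delta)$, the formula for $E_k^1$ follows.

Now suppose that all three vanish. We have $Z_t=0$ by definition and $Z_{v_2}=0$ by assumption. The $v_1$-component of $\nabla f(P_k)$ is nonzero, so $E_k^1=0$ forces $Z=0$. Since $e_t<0<p_t$, the vector $e$ is a positive multiple of the search direction at $Y_k$. Finally, $E_k^2=0$ and Lemma 2.1 show that the line search ends at $P_{k+1}$. Q.E.D.

**THEOREM 3.3.** *Let the barrier function $\varphi$ be positive and Lipschitz on some open interval. There are a system (1.1) in three variables, whose feasible set is a tetrahedron, and a starting point for which Algorithm R generates an infinite sequence with exactly two accumulation points. Along this sequence $f(x^k)\to0$ geometrically.*

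PROOF: Pair $E_k^1$ with $\xi_k$, $E_k^2$ with $\rho_k$, and $E_k^3$ with $\eta_k$. On the box (3.5), the leading terms in Lemma 3.2 behave as follows.

- That of $E_k^1$ is at least $1$ when $\xi_k=1$, and at most $-1/5$ when $\xi_k=19/5$.
- That of $E_k^2$ is at most $-1/5$ when $\rho_k=1/2$, and at least $1$ when $\rho_k=11/20$.
- That of $E_k^3$ equals $\mp36h\sqrt\varepsilon$ when $\eta_k=\pm\sqrt\varepsilon$.

For small $\varepsilon$ the error terms do not change these signs. By Lemma 2.2 there is a choice of parameters at which all the functions vanish. From $P_0$ the algorithm then generates $P_0,Y_0,P_1,Y_1,\dots$.

At $P_k$ and $Y_k$ we have $0<f=O(\delta_k^2)$. These points are within $O(\delta_k)$ of $z_R$ for even $k$, and of $z_L$ for odd $k$. Since $\delta_k\le\varepsilon(11/20)^k$, the theorem follows. Q.E.D.

**COROLLARY 3.4.** *Let $\varphi$ be locally Lipschitz on $(0,\infty)$. The following are equivalent:*

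*(a) Algorithm R terminates finitely for every system and every starting point.*

*(b) Its iterates terminate or converge for every system and every starting point.*

*(c) $\varphi\equiv0$.*

PROOF: Clearly (a) implies (b). Theorem 3.3 shows that (b) implies (c), and Han's theorem [4] shows that (c) implies (a). Q.E.D.

**Remark 3.1.** The behavior of $\varphi$ near zero plays no role. Theorem 3.3 covers $\varphi(s)=e^{-s}$, $\varphi(s)=s^{-2}$, and rules that give a fixed positive weight only to slacks below a fixed tolerance.

# PART II. CONSTANT WEIGHTS

## 4. THE SECOND EXAMPLE (An Open Set of Starting Points)

The starting point in Theorem 3.3 is specially chosen. For constant weights we now construct systems on which the failure persists when the starting point is perturbed.

### 4.1. The System

Let $n\in\{3,4\}$ and $x=(t,v)\in\mathbb R^{n-2}\times\mathbb R^2$. Choose unit vectors $\nu_R,\nu_L\in\mathbb R^{n-2}$ with $\nu_R^T\nu_L=-\mu$, where

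$$\mu=1\ \text{ if } n=3,\qquad \mu=4/5\ \text{ if } n=4.$$

For $n=3$ take $\nu_R=1$. Put

$$T_R=\nu_R^Tt-1,\qquad T_L=\nu_L^Tt-1,\qquad h=-(T_R+T_L).$$

In this section $h$ is an affine function of $t$. It equals $2$ when $n=3$.

The remaining data are a symmetric matrix $Q$ and a vector $c$ close to

$$Q_0=\begin{pmatrix}33&8\\8&72\end{pmatrix},\qquad c_0=(2,-1).$$

Write $Q=\operatorname{diag}(\alpha,0)+aa^T$ with $a_2>0$. For $Q_0$ this gives $\alpha=289/9$ and $a=\frac{\sqrt8}3(1,9)$. Define the walls $r_R=3T_R-c^Tv$ and $r_L=3T_L-c^TSv$, and let

$$F=\tfrac12\left[\alpha(v_1)_+^2+(a^Tv)_+^2+(a^TSv)_+^2+17(r_R)_+^2+17(r_L)_+^2\right]. \tag{4.1}$$

This is the least squares function of five inequalities. The first three terms contribute $\frac12v^TQv$ when the direction of $v$ is near $(8,1)$. They contribute $\frac12v^TQ'v$, where $Q'=SQS$, when it is near $(8,-1)$.

For a real $\omega$ of small modulus, we first study the iteration

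$$d=-(\mathrm{Id}+\omega\nabla^2F(x))^{-1}\nabla F(x),\quad\text{followed by exact line search on }F. \tag{4.2}$$

The Hessian will exist at every iterate. The reflection of $\mathbb R^{n-2}$ that exchanges $\nu_R$ and $\nu_L$, combined with $S$, is an isometry that preserves $F$ and $h$. We call it the *mirror*. It commutes with (4.2).

For points with $v_1>0$ define coordinates $\delta,\eta,s$ by

$$v=\delta(40,\,5+\eta),\qquad r_R=\delta s. \tag{4.3}$$

### 4.2. Nonconvergence Results

**LEMMA 4.1.** *For every $\omega$ sufficiently close to $0$ there are data $Q,c$, a number $\rho\in(0.59,0.61)$ and a vector $G\in\mathbb R^2$, with*

$$\kappa:=\frac{\rho}{51}\,G^TQ'\binom{40}{-5}\in(0.06,\,0.08),$$

*such that the following holds. Suppose $h>1$, and let $\delta>0$, $s>0$ and $|\eta|$ be sufficiently small. Then one iteration of (4.2) takes $x$ to a unique point $y$, with $\|y-x\|=O(\delta)$, and:*

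*(a) $v(y)=\delta^+[(40,-5)+O(s+\eta^2)]$, where $\delta^+=[\rho+O(s+|\eta|)]\delta$.*

*(b) The search direction at $y$ is a negative multiple of $(\nu_R,\ sG+O(s^2+\eta^2))$.*

*The data are continuous in $\omega$, and equal $Q_0,c_0$ at $\omega=0$.*

The proof is in the Appendix. The essential point is that (b) has no term linear in $\eta$.

Fix $\omega$ and the data of Lemma 4.1. For $\varepsilon>0$ define the nonempty open set

$$U=\{x:\ h>1,\quad 0<\delta<\varepsilon,\quad \eta^2<\varepsilon s,\quad h^2s<\varepsilon^2\delta^2\}.$$

**LEMMA 4.2.** *For small $\varepsilon$, two iterations of (4.2) take each $x\in U$ to a unique point $x'$ whose mirror image lies in $U$. The coordinates of this image satisfy*

$$\delta'=[\rho+O(\varepsilon)]\delta,\qquad h'=[1/\mu+O(\varepsilon)]h .$$

PROOF: The constants below do not depend on $\varepsilon$ or on $x\in U$. On $U$ we have

$$0<s\le hs/\delta<\varepsilon^3,\qquad s^2+\eta^2=O(\varepsilon s).$$

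By Lemma 4.1, the second line search runs along

$$y(\tau)=y-\tau(\nu_R,\sigma),\qquad \sigma=s[G+O(\varepsilon)].$$

At $y$ we have $T_R=O(\delta)$ and $r_L=-3h+O(\delta)$. Along the ray, $T_R$ decreases at rate $1$ and $r_L$ increases at rate $3\mu+O(s)$. So $r_L$ vanishes at some $\tau_0=[1/\mu+O(\varepsilon)]h$.

For $\tau\in[\tau_0,\tau_0+\delta s]$ the right wall is strictly satisfied, and $v$ differs from $v(y)$ by $O(hs)$. Hence

$$v=\delta^+[(40,-5)+O(hs/\delta)]. \tag{4.4}$$

On this interval it follows that

$$\begin{aligned}
\frac{d}{d\tau}F(y(\tau))&=17\,[3\mu+O(s)]\,r_L-\sigma^TQ'v\\
&=[51\mu+O(\varepsilon)]\,r_L-[51\kappa+O(\varepsilon)]\,\delta s .
\end{aligned}$$

The derivative is negative at $\tau_0$, because $\kappa>0$. It is positive at $\tau_0+\delta s$, because $3\mu^2>\kappa$. So it vanishes at a point $x'$ in between, where

$$r_L=[\kappa/\mu+O(\varepsilon)]\delta s>0.$$

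By Lemma 2.1, $x'$ is the next iterate.

At $x'$ we have $T_L=O(\delta)$ and $T_R=-\tau_0+O(\delta)$, which gives the formula for $h'$. By (4.4), the other coordinates of the mirror image are

$$\delta'=[\rho+O(\varepsilon)]\delta,\qquad s'=\Big[\frac{\kappa}{\rho\mu}+O(\varepsilon)\Big]s,\qquad \eta'=O(hs/\delta).$$

It remains to check the conditions that define $U$. We have $0<\delta'<\delta$. Also $h'=2$ if $n=3$, and $h'>h$ if $n=4$. Next,

$$\frac{h'^2s'}{\delta'^2}=\Big[\frac{\kappa}{(\rho\mu)^3}+O(\varepsilon)\Big]\frac{h^2s}{\delta^2}<\varepsilon^2,$$

since $\kappa/(\rho\mu)^3<0.08/0.472^3<0.8$. Finally,

$$\eta'^2/s'=O(h^2s/\delta^2)=O(\varepsilon^2),$$

which is less than $\varepsilon$ when $\varepsilon$ is small. Q.E.D.

**THEOREM 4.3.** *For every constant weight $w>0$ there are two strictly feasible systems (1.1), each with a nonempty open set of starting points, on which Algorithm R behaves as follows.*

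*(a) The first system has 8 inequalities and 3 variables. The iterates have exactly two accumulation points, $(\pm1,0,0)$.*

*(b) The second system has 9 inequalities and 4 variables. The iterates satisfy $\|x^k\|\ge1.1^k$ for all large $k$.*

*In both cases $f(x^k)=O((2/3)^k)$.*

PROOF: We first prove these conclusions for iteration (4.2) started in $U$, with $\varepsilon$ small. By symmetry, Lemma 4.2 can be applied indefinitely. Every two iterations multiply $\delta$ by less than $2/3$, and $F=O(\delta^2)$ at the iterates. This gives the rate.

If $n=3$, successive pairs of iterates approach $(1,0,0)$ and $(-1,0,0)$ alternately. If $n=4$, every two iterations multiply $h$ by at least $1.24>1.1^2$, and the first of the two changes it by only $O(\delta)$. Since $h$ is affine in $x$, the bound in (b) follows. In both cases all iterates lie in

$$X=\{x:\ T_R\le1,\ T_L\le1,\ \|v\|\le1\}.$$

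We now add $n$ inequalities so that Algorithm R becomes (4.2). Choose an orthonormal basis $y_1,\dots,y_n$ of $\mathbb R^n$ whose $t$-parts lie in the interior of the cone generated by $\nu_R$ and $\nu_L$. For $n=3$ this cone is $\mathbb R$, and any orthonormal basis will do. For $n=4$ its angle is obtuse, so its interior contains orthonormal vectors $m_1,m_2$. We then take $(m_1,\pm1,0)/\sqrt2$ and $(m_2,0,\pm1)/\sqrt2$.

Let $\beta$ be large, and put

$$\omega=\frac{1-w^2}{w^2\beta}.$$

Let $A_0$ be the $5\times n$ matrix of (4.1), with the data of Lemma 4.1 for this $\omega$. It stays bounded as $\beta\to\infty$. Append the rows

$$y_i^T(\beta\,\mathrm{Id}-A_0^TA_0)^{1/2},\qquad i=1,\dots,n.$$

After division by $\sqrt\beta$ they tend to $y_i^T$. So for large $\beta$ their $t$-parts lie in the cone, and the corresponding linear functions are bounded above on $X$. Choose right-hand sides larger than these bounds. The point $t=0$, $v=(-1/10,0)$ satisfies the whole system strictly.

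The enlarged matrix satisfies $A^TA=\beta\,\mathrm{Id}$. Near each iterate the new constraints are strictly satisfied, so $f=F$ there and

$$H=w^2A^TA+(1-w^2)A_I^TA_I=w^2\beta\,(\mathrm{Id}+\omega\nabla^2F).$$

Thus Algorithm R has the directions of (4.2), up to a positive factor. By Lemma 2.1 it has the same iterates. Q.E.D.

**COROLLARY 4.4.** *There is a nonempty open set of starting points in $\mathbb R^3$ from which steepest descent with exact line search, applied to*

$$\begin{aligned}
&289(v_1)_+^2+8(v_1+9v_2)_+^2+8(v_1-9v_2)_+^2\\
&\qquad+153(3t-3-2v_1+v_2)_+^2+153(-3t-3-2v_1-v_2)_+^2,
\end{aligned}$$

*has the two accumulation points $(\pm1,0,0)$.*

PROOF: This function is $18F$ for $n=3$ and the data $Q_0,c_0$. For $\omega=0$, iteration (4.2) is steepest descent. Q.E.D.

**Remark 4.1.** The openness in Theorem 4.3 concerns the starting point. The data $Q,c$ satisfy equations, and we do not claim that the behavior survives arbitrary perturbations of $A$ and $b$. All statements refer to exact arithmetic.

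## 5. GEOMETRIC INTERPRETATION

In both examples a short step alternates with a long one. The short step stays near one wall. It ends where the next search direction is almost parallel to the face $v=0$ of the feasible set.

Along that direction the wall soon becomes satisfied. The remaining violations continue to decrease, though very slowly, so the line search does not stop until it has just crossed the opposite wall. The configuration is then a smaller mirror image of the original one. Self-similar iterates are a familiar device in counterexamples for line search methods; see Mascarenhas [8]. Here the residuals shrink while the long steps do not.

For $n=3$ the face is a segment, and the iterates travel back and forth along it. For $n=4$ it is a wedge. Each long step leaves one side of the wedge along its normal and meets the other side about $5/4$ times as far from the apex.

From every starting point used above, Han's method reaches a feasible point in one iteration. Three linearly independent constraints are violated there, and the nearest point at which all three are tight is feasible. The soft barrier turns the direction away from that point.

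## 6. CONVERGENCE RESULTS THAT REMAIN

The failure disappears when the step size is bounded, provided that the weights are bounded above and away from zero. The following is a standard error bound argument in the manner of [7], included to show where the boundary lies.

**THEOREM 6.1.** *Let $A$ have rank $n$, and let all weights lie in a fixed compact subinterval of $(0,\infty)$. Restrict the line search to $0\le\lambda\le\Lambda$, where $0<\Lambda\le\infty$. Then $f(x^k)$ converges geometrically to $f^*=\min f$. If $\Lambda<\infty$, the iterates converge to a least squares solution.*

PROOF: Let $x^*$ minimize $f$ and put $y^*=(Ax^*-b)_+$, so that $A^Ty^*=0$. With $z=Ax-b$,

$$f(x)-f^*-\tfrac12\|z_+-y^*\|^2=y^{*T}z_+-\|y^*\|^2\ge y^{*T}A(x-x^*)=0 .$$

The nonempty polyhedron $X^*=\{x:Ax-b\le y^*\}$ consists of minimizers. Hoffman's bound [5] states that $\operatorname{dist}(x,X^*)=O(\|(z-y^*)_+\|)$, and by the inequality above this is $O(\sqrt{f(x)-f^*})$. Convexity gives $f(x)-f^*\le\|\nabla f(x)\|\operatorname{dist}(x,X^*)$. Hence $f(x)-f^*=O(\|\nabla f(x)\|^2)$.

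The eigenvalues of $H$ lie in a fixed interval $[\ell_1,\ell_2]\subset(0,\infty)$. The trial step $\lambda_0=\min(\Lambda,\ell_1/\|A\|^2)$ decreases $f$ by at least $\lambda_0\|\nabla f\|^2/(2\ell_2)$. So $f(x^k)-f^*$ decreases geometrically.

If $\Lambda<\infty$, then

$$\|x^{k+1}-x^k\|\le\Lambda\|\nabla f(x^k)\|/\ell_1=O\big(\sqrt{f(x^k)-f^*}\big),$$

which is summable. Q.E.D.

For $w=1$, the three variables of Theorem 4.3(a) cannot be reduced to two.

**THEOREM 6.2.** *If $n=\operatorname{rank}A=2$ and $w=1$, the iterates of Algorithm R terminate or converge from every starting point.*

PROOF: After a linear change of variables, $H=A^TA=\mathrm{Id}$. Successive directions are then orthogonal, so each step is parallel to one of two fixed unit vectors $e$. Let $c_1$ be the least nonzero value of $(A_ie)^2$ over all $i$ and both vectors.

Until the smallest minimizer along a step is reached, the derivative of $f$ along the step is nonzero. Some constraint with $A_ie\ne0$ is therefore violated, and the second derivative is at least $c_1$ wherever it exists. Thus

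$$f(x^k)-f(x^{k+1})\ge\tfrac12c_1\|x^{k+1}-x^k\|^2 .$$

By Theorem 6.1 with $\Lambda=\infty$, the step lengths are summable. Q.E.D.

## REFERENCES

[1] BOLTE, J.; PAUWELS, E., Curiosities and Counterexamples in Smooth Convex Optimization, *Mathematical Programming 195 (2022), 553–603*; arXiv:2001.07999.

[2] BRAMLEY, R.; WINNICKA, B., Solving Linear Inequalities in a Least Squares Sense, *SIAM Journal on Scientific Computing 17 (1996), 275–286.*

[3] GONZAGA, C.C., Two Facts on the Convergence of the Cauchy Algorithm, *Journal of Optimization Theory and Applications 107 (2000), 591–600.*

[4] HAN, S.P., Least-Squares Solution of Linear Inequalities, *Technical Report 2141, Mathematics Research Center, University of Wisconsin, Madison, 1980.*

[5] HOFFMAN, A.J., On Approximate Solutions of Systems of Linear Inequalities, *Journal of Research of the National Bureau of Standards 49 (1952), 263–265.*

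[6] KIWIEL, K.C.; MURTY, K.G., Convergence of the Steepest Descent Method for Minimizing Quasiconvex Functions, *Journal of Optimization Theory and Applications 89 (1996), 221–226.*

[7] LUO, Z.Q.; TSENG, P., Error Bounds and Convergence Analysis of Feasible Descent Methods: A General Approach, *Annals of Operations Research 46 (1993), 157–178.*

[8] MASCARENHAS, W.F., On the Divergence of Line Search Methods, *Computational and Applied Mathematics 26 (2007), 129–169.*

[9] MIRANDA, C., Un'osservazione su un teorema di Brouwer, *Bollettino dell'Unione Matematica Italiana (2) 3 (1940), 5–7.*

[10] YANG, K., New Iterative Methods for Linear Inequalities, *Technical Report 90-6, Department of Industrial and Operations Engineering, University of Michigan, 1990.*

## APPENDIX

This Appendix proves Lemma 4.1.

**Step 1: Reduction to three coordinates.** Since $h>1$ and $\delta$ is small, the left wall is strictly satisfied within distance $O(\delta)$ of $x$. There the iteration changes $t$ only along $\nu_R$, and it is homogeneous in $u=(T_R,v)$. We may therefore compute with $\delta=1$. By (4.3), $u$ is then an affine function of $(\eta,s)$.

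With $\bar a=(3,-c)$, define the positive definite matrices

$$B=\operatorname{diag}(0,Q)+17\bar a\bar a^T,\qquad B'=\operatorname{diag}(0,Q')+17\bar a\bar a^T,$$

and put $K=\mathrm{Id}+\omega B$, $K'=\mathrm{Id}+\omega B'$. The gradient at $x$ is $Bu$. For a trial step $\lambda$, let

$$p=K^{-1}Bu,\qquad u^+=u-\lambda p,\qquad D=(D_t,D_v)=K'^{-1}B'u^+ .$$

These are smooth functions of $(\eta,s,\lambda)$, the data and $\omega$, also at $s=0$. Write $v^+$ and $r^+$ for the values of $v$ and $r_R$ at $u^+$. If $r^+>0$ and the direction of $v^+$ is near $(8,-1)$, then the gradient at $u^+$ is $B'u^+$ and the next search direction is $-D$.

The line search equation is $p^TK'D=0$. The matrices $K$ and $K'$ have the same first row, so $(K'p)_t=(Kp)_t=(Bu)_t=51s$. With $\pi=(K'p)_v$, the equation becomes

$$51sD_t+\pi^TD_v=0. \tag{A.1}$$

**Step 2: The case $\omega=0$.** Take $Q=Q_0$ and $c=c_0$. Then

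$$p=(51s,\ \ 1360+8\eta-34s,\ \ 680+72\eta+17s).$$

Put $\lambda=(1+\ell)/85$. To first order in $(\eta,s,\ell)$,

$$\begin{aligned}
v_1^+&=24-16\ell-\tfrac8{85}\eta+\tfrac25s,\\
v_2^+&=-3-8\ell+\tfrac{13}{85}\eta-\tfrac15s,\\
r^+&=24+24\ell-\tfrac{56}{85}\eta-\tfrac95s .
\end{aligned}$$

Here $D_t=51r^+$ and $D_v=Q'v^+-17r^+c$. So $D_t=1224$ at $\eta=s=\ell=0$, and to first order

$$D_v=\zeta\,(32,1)+\tfrac s5\,(380,-241),\qquad \zeta=\tfrac{48}{85}\eta-40\ell. \tag{A.2}$$

At the same point $\pi=\gamma:=680(2,1)$. To first order, (A.1) reads

$$51\cdot1224\,s+680\left(65\zeta+\tfrac{519}5s\right)=0,$$

so $\zeta=-\frac{978}{325}s$. Thus $D_v/D_t=sG$ to first order, for a fixed vector $G$.

We have $\rho=3/5$ and $Q'(24,-3)^T=408(2,-1)^T$. Therefore

$$\kappa=\frac{408}{51\cdot1224}\left(-63\cdot\frac{978}{325}+\frac{1001}5\right)=\frac{203}{2925}\in(0.06,0.08).$$

**Step 3: Choice of the data for small $\omega$.** Let $Q=Q_0+\theta qq^T$ with $q=(1,-8)$. At $\eta=s=0$ we impose four equations on the four unknowns $(\lambda,c,\theta)$:

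$$v_1^++8v_2^+=0,\qquad D_v=0,\qquad \det(\partial_\eta D_v,\ \partial_\lambda D_v)=0. \tag{A.3}$$

By Step 2 they hold at $\omega=0$ with $(\lambda,c,\theta)=(1/85,c_0,0)$. We show that their Jacobian at this point is block triangular, with nonsingular diagonal blocks.

For $\omega=s=0$ we have

$$v^+=v-\lambda Qv,\qquad D_v=(Q'-\lambda CQ)v,\qquad\text{where } C=Q'+17cc^T .$$

*First equation.* Since $q\perp(40,5)$, we have $Q(40,5)^T=\gamma$ for all $\theta$. So this equation involves only $\lambda$, with derivative $-6800$.

*Second equation.* At $\eta=0$ we have $D_v=Q'v^+-17\lambda(c^T\gamma)c$. Its derivative in $\theta$ vanishes, because $Sq\perp(24,-3)$. Its derivative in $c$ is $-17\lambda[(c^T\gamma)\mathrm{Id}+c\gamma^T]$, which is nonsingular because $c_0^T\gamma\ne0$.

*Third equation.* Fix $\lambda=1/85$ and $c=c_0$, so that $v^+=(24,-3)$. Then $Cv^+=1275\,c$ for all $\theta$, and hence $C^{-1}Q'=\mathrm{Id}-v^+c^T/75$. With $e_2=(0,1)$, the determinant in (A.3) equals

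$$-\det C\cdot\det\big((\mathrm{Id}-v^+c^T/75-\lambda Q)e_2,\ \gamma\big).$$

Here $\det C>0$. The second determinant vanishes at $\theta=0$ and is affine in $\theta$, with slope $8\lambda\det(q,\gamma)\ne0$.

By the implicit function theorem, (A.3) has a solution $(\lambda^*,c,\theta)$ that depends smoothly on $\omega$ near $0$. We use these data, and define $\rho$ by $v^+=\rho(40,-5)$ at $(\eta,s,\lambda)=(0,0,\lambda^*)$.

**Step 4: Conclusion.** The point $(0,0,\lambda^*)$ satisfies (A.1). The derivative of the left side of (A.1) in $\lambda$ there is $\pi^T\partial_\lambda D_v$. By (A.2) it is nonzero for $\omega=0$, and hence for small $\omega$. So (A.1) defines a smooth function $\lambda(\eta,s)$.

For small $\eta$ and $s$, the corresponding point $u^+$ has $r^+$ near $24$ and $v^+$ near $(24,-3)$. By Lemma 2.1 it is the unique next iterate.

Differentiate (A.1) in $\eta$ at $\eta=s=0$. This gives

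$$\pi^T(\partial_\eta D_v+\lambda_\eta\,\partial_\lambda D_v)=0 .$$

By the last equation of (A.3), the vector in parentheses is a multiple of $\partial_\lambda D_v$. Since $\pi^T\partial_\lambda D_v\ne0$, it is zero. Taylor's theorem now gives

$$D_v/D_t=sG+O(s^2+\eta^2),$$

with $G$ continuous in $\omega$. Since $D_t>0$, this proves (b).

Next, $u^+=B'^{-1}K'D$ and $D=D_t[(1,0,0)+O(s+\eta^2)]$. So, up to an error $O(s+\eta^2)$, the point $u^+$ is its value at $\eta=s=0$ multiplied by a factor $1+O(s+|\eta|)$. This proves (a).

Finally, $\rho\to3/5$ and $\kappa\to203/2925$ as $\omega\to0$, which gives the stated bounds on $\rho$ and $\kappa$. Q.E.D.
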